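# Approximation thresholds for energy, reliability and makespan optimization on arbitrary task graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of energy under a deadline for a task graph in which every slow task must be executed twice to be reliable enough. Aupy and Benoit gave a fully polynomial time approximation scheme for linear chains, and left arbitrary graphs open. We determine how much of their guarantee survives in two settings: replication with two processors available per task, and re-execution on a given mapping.

Assume P ≠ NP. With replication and a finite maximum speed, the approximation threshold for the energy is exactly $2/(3-\sqrt2)\approx1.261$. For every smaller ratio $\alpha\ge1$, we give a closed-form lower bound on the necessary relaxation of the deadline, which is about $1.160$ for $\alpha=1$. Without a maximum speed, no ratio below an explicit constant, about $1.141$, is possible. These last two bounds are tight if the minimum speeds are low enough and the makespan may exceed its bound by a constant multiple of the duration of the largest task. With re-execution, the three constants become $1.462$, $1.446$ and $1.263$.

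## 1 Introduction

Lowering the speed of a processor saves energy, but it makes transient faults more likely. In the model of [2, 4], a task is reliable enough if it runs once at a speed of at least $f_{\rm rel}$. Below this speed it needs a second execution, either on another processor (*replication*) or on the same one (*re-execution*). The problem is to choose the speeds and the tasks to be executed twice, so as to meet a deadline with the least energy.

Aupy and Benoit [2] gave a fully polynomial time approximation scheme (FPTAS) for linear chains, and asked for approximation algorithms on arbitrary task graphs. They also ruled out any constant ratio for independent tasks. That obstacle comes from packing: on two processors it is already hard to decide whether the deadline can be met, whatever the reliability constraint.

We isolate the difficulty caused by reliability, by considering two settings with no packing. In the first, there are enough processors to replicate every task. In the second, the mapping is given and only re-execution is allowed. In both, feasibility is a longest path computation, and the problem would be convex if second executions were forbidden [3].

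**Related work.** Aupy, Benoit and Robert [4] proved NP-hardness for chains by a reduction from SUBSET-SUM, and designed heuristics for mapped graphs. To our knowledge, no earlier result excludes an approximation scheme in either of our settings.

Both settings are time-cost tradeoff problems. For the discrete version of that problem, Skutella [12] gave bicriteria algorithms. Under the Unique Games Conjecture, Svensson [13] excluded every constant ratio, and Daboul, Held and Vygen [6] proved lower bounds for bounded depth. These reductions use activities that are free in one mode and instantaneous in the other, which the energy model does not provide. As in [13], we use auxiliary tasks of fixed duration to control the schedule.

Our reduction relies on a graph problem in the spirit of Bansal and Khot [5]. We prove it NP-hard by adapting the construction and the soundness argument of OpenAI's recent preprint on Vertex Cover [7]. We give the proof in full, so the only hardness result that we assume is that of Label Cover [1, 9]. Stretching a relaxed schedule by a random factor goes back to Schulz and Skutella [10], and the idea of matching a rounding procedure with a reduction is familiar from Raghavendra [8]. For convex relaxations of speed scaling without reliability, see also [11].

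**Main contributions.** For both settings we compute three thresholds, assuming P ≠ NP.

| | Replication | Re-execution |
|---|---|---|
| Energy ratio $\rho$, finite maximum speed | $1.261$ | $1.462$ |
| Deadline ratio $\beta^*(1)$ needed for optimal energy, finite maximum speed | $1.160$ | $1.446$ |
| Energy ratio $\rho_\infty$, no maximum speed | $1.141$ | $1.263$ |

The first two rows are the ends of a curve. With replication, an energy ratio $\alpha\in[1,\rho]$ requires the deadline to be multiplied by at least
$$\beta^*(\alpha)=\alpha\left(\frac{3-\sqrt2}{2}+\frac{3\sqrt2}{4}\ln\frac{\sqrt2\,\alpha}{3\alpha-2}\right).$$

The lower bounds are our main result (Theorem 1). We match them, up to an arbitrary $\varepsilon$ in the energy ratio, in Theorem 2. The ratio $\rho$ is matched on all instances. The curve and the ratio $\rho_\infty$ are matched under condition (1) on the minimum speeds, and with an additive term in the makespan proportional to the largest task weight. The lower bounds hold under this condition and allow this term.

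Section 2 defines the problems. Section 3 derives the constants from the study of a single task, and Section 4 proves both theorems.

## 2 Framework

The application is a directed acyclic graph of tasks $T_1,\dots,T_n$. Task $T_i$ has weight $w_i$, and $w_{\max}=\max_i w_i$. Speeds range over $[f_{\min},f_{\max}]$, where we allow $f_{\max}=\infty$. This interval contains $f_{\rm rel}$, and we choose units so that $f_{\rm rel}=1$. Each task is executed once or twice.

### 2.1 Makespan

An execution of $T_i$ at speed $f$ lasts $w_i/f$. A task may start only when all executions of its predecessors are complete. The makespan is the time at which the last execution ends, and the deadline is $D$.

### 2.2 Reliability

An execution of $T_i$ at speed $f$ fails with probability $\lambda_0e^{-df}w_i/f$, independently of other executions, where $\lambda_0>0$ and $d\ge0$. The probability that all executions of $T_i$ fail must not exceed that of one execution at speed $1$. A single execution thus needs $f\ge1$. Let $f_{\inf,i}$ be the lowest common speed at which two executions suffice, and let $f_i^-=\max(f_{\min},f_{\inf,i})$.

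### 2.3 Energy

An execution of $T_i$ at speed $f$ consumes $w_if^2$. The energy of a schedule is the sum over all executions. Its minimum under the deadline and reliability constraints is $E_{opt}$.

### 2.4 Optimization problems

We consider two problems.

- **Tri-Crit-Par** is the problem Tri-Crit of [2] with $p\ge2n$ processors.
- **Tri-Crit-Map** is the problem Tri-Crit-Cont of [4]. Each processor is given an ordered list of tasks, and only re-execution is allowed. We add the order of each list to the precedence graph.

Some statements assume that the minimum speeds are low: for all $i$,
$$f_i^-\le\tfrac12\quad\text{(Tri-Crit-Par)},\qquad f_i^-\le\tfrac14\quad\text{(Tri-Crit-Map)}.\tag{1}$$

An *$(\alpha,\beta)$-approximation* is a polynomial time algorithm that returns, for each feasible instance, a reliable schedule of energy at most $\alpha E_{opt}$ and makespan at most $\beta D$. An *$(\alpha,\beta)^+$-approximation* is allowed a makespan of $\beta D+\kappa w_{\max}$, for some constant $\kappa$.

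## 3 Single tasks

We treat both problems together, with $b=\sqrt2$ for Tri-Crit-Par and $b=2\sqrt2$ for Tri-Crit-Map. A *window* of a task is a time interval that contains all its executions.

### 3.1 Characterization

Define
$$g(x)=\begin{cases}1/x^2&\text{if }0<x\le1,\\ 1&\text{if }1\le x\le b,\\ b^2/x^2&\text{if }x\ge b,\end{cases}$$
and let $e_i=\min(1,2(f_i^-)^2)$ and $g_i=\max(g,e_i)$.

**Lemma 1.** *For $x\ge1/f_{\max}$, the least energy of $T_i$ in a window of length $xw_i$ is $w_ig_i(x)$.*

*Proof.* The best single execution costs $w_i\max(1,x^{-2})$. Consider two executions at speeds $f$ and $f'$. The window imposes $f,f'\ge1/x$ for Tri-Crit-Par, and $1/f+1/f'\le x$ for Tri-Crit-Map. In both cases $f^2+f'^2\ge b^2/x^2$.

Since $f\mapsto df+\ln f$ is concave and increasing, reliability implies $(f+f')/2\ge f_{\inf,i}$. Hence $f^2+f'^2\ge2(f_i^-)^2$. The larger of these two bounds is attained with equal speeds, which are below $1$ whenever this option beats a single execution. Taking the better option gives $g_i$. ∎

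The function $g$ is non-increasing and $x^2g(x)$ is non-decreasing. Therefore
$$g(sx)\le\max(1,s^{-2})\,g(x)\qquad(s,x>0),\tag{2}$$
and the same holds for $g_i$.

Let $\hat g$ be the convex envelope of $g$. The tangent from $(1,1)$ touches the last branch of $g$ at the largest root $\xi$ of $\xi^3-3b^2\xi+2b^2=0$, and its slope is $-\mu$ with $\mu=2b^2/\xi^3$. Thus $\hat g=g$ outside $(1,\xi)$, and
$$\hat g(x)=1-\mu(x-1)=\mu\left(\tfrac32\xi-x\right)\qquad(1\le x\le\xi).$$
For Tri-Crit-Par, $\xi=2$ and $\mu=1/2$. For Tri-Crit-Map, $\xi\approx4.5236$ and $\mu\approx0.17285$. These values of $\xi$ also appear in [2, Theorem 1].

On $[1,\xi]$, the function $B(x)=x^2\hat g(x)$ has derivative $3\mu x(\xi-x)\ge0$. It follows that $g/\hat g$ is largest at $x=b$, where its value is
$$\rho=1/\hat g(b).$$
The convex function $\hat g_i=\max(\hat g,e_i)$ therefore satisfies $\hat g_i\le g_i\le\rho\,\hat g_i$. Under (1), we have $e_i\le g(b^2)$. Since $\xi\le b^2$, we then have $g_i=g$ and $\hat g_i=\hat g$ on $(0,b^2]$.

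### 3.2 Stretching a window at random

Because $g$ is not convex, multiplying a window by a random factor can be better than multiplying it by the mean of that factor. We now construct the best such factor for an unknown $x$.

Let $1\le\alpha\le\rho$. Define $x_0\in[1,b]$ by $\alpha\hat g(x_0)=1$, and let $x_1$ satisfy
$$b\le x_1\le\min(\xi,bx_0).\tag{3}$$
Let $u$ be the random variable on $[x_0,x_1]$ with
$$\Pr[u>x]=\tfrac32\alpha\mu(\xi-x)\qquad(x_0\le x<x_1).$$
This is well defined, since $\frac32\alpha\mu(\xi-x_0)\le\alpha\hat g(x_0)=1$. The *stretch* is $\sigma=b/u$. Integrating the tail of $u$ gives
$$\mathbb E\min(x^2,u^2)=\alpha B(x)\qquad(x_0\le x\le x_1),\tag{4}$$
$$\mathbb E\sigma=\alpha b\left(\frac{\hat g(x_1)}{x_1}+\frac{3\mu}{2}\ln\frac{x_1}{x_0}\right).\tag{5}$$
From (4) at $x=b$ and $x=x_1$, we also obtain
$$\mathbb E\max(1,\sigma^{-2})=1+\frac{\alpha}{b^2}\bigl(B(x_1)-B(b)\bigr).\tag{6}$$

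**Case 1 ($f_{\max}<\infty$).** We take $x_1=b$, so that $\sigma\ge1$, and we define $\beta^*(\alpha)$ to be the value of (5). Note that $\beta^*(\rho)=1$.

**Case 2 ($f_{\max}=\infty$).** Windows may now shrink. We choose $x_1$ so that (6) equals $\alpha$, that is,
$$B(x_1)=B(b)+b^2(1-1/\alpha).$$
Both $x_0$ and $x_1$ increase continuously with $\alpha$, and direct evaluation gives the following values.

| Problem | $\alpha$ | $x_0$ | $x_1$ | $\mathbb E\sigma$ |
|---|---|---|---|---|
| Tri-Crit-Par | 1.140 | 1.2456 | 1.6428 | 1.0006 |
| | 1.141 | 1.2472 | 1.6446 | 0.9997 |
| Tri-Crit-Map | 1.263 | 2.2047 | 3.6011 | 1.0004 |
| | 1.264 | 2.2083 | 3.6040 | 0.9995 |

Let $\rho_\infty$ be a value between the two tabulated ones for which $\mathbb E\sigma=1$. In Case 2 we always take $\alpha=\rho_\infty$. The table shows that (3) holds, and that
$$b^2x_1^{-3}+x_0^{-3}\le1.\tag{7}$$

**Lemma 2.** *In both cases, $\mathbb E\,g(\sigma x)=\alpha\hat g(x)$ for $x\in[x_0,x_1]$. In Case 2, this also holds for $x=1$. Under (1), $\mathbb E\,g_i(\sigma x)\le\alpha\hat g_i(x)$ for all $x>0$.*

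*Proof.* For $x\in[x_0,x_1]$, (3) gives $1\le\sigma x\le b^2$. Hence $g(\sigma x)=\min(1,u^2/x^2)$, and (4) gives the equality. Under (1) it holds for $g_i$ as well. In Case 2, $\sigma\le b$ gives $\mathbb E\,g(\sigma)=\mathbb E\max(1,\sigma^{-2})=\alpha$.

For $x\le1$ and for $x\ge\xi$, we have $g_i(x)=\hat g_i(x)$. The inequality then follows from (2), because (6) is at most $\alpha$.

There remain the intervals $[1,x_0]$, where $\sigma x\le b$, and $[x_1,\xi]$, where $\sigma x\ge b$. On each of them, $x\mapsto\mathbb E\,g_i(\sigma x)$ is convex and $\hat g_i$ is affine. The inequality holds at the endpoints, hence throughout. ∎

The next lemma shows that no other stretch does better. Its measure will determine the weights in our hard instances.

**Lemma 3.** *There are a probability measure $\nu$ on $[1,\xi]$ and a constant $\gamma>0$ such that*
$$\int g(sx)\,d\nu(x)+\gamma s\ \ge\ \alpha\int\hat g\,d\nu+\gamma\,\mathbb E\sigma\tag{8}$$
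*for all $s\ge1$ in Case 1, and for all $s>0$ in Case 2.*

*Proof.* It suffices to find a finite nonzero measure and then to normalize. Let $a=b^2/(3x_1^3)$ and $\gamma=2/(3b)$. Let $\nu$ have density $x^{-2}$ on $[x_0,x_1]$ and an atom of mass $a$ at $b$. In Case 2, add an atom of mass $a$ at $1$.

Let $\Psi(s)$ be the left side of (8). By Lemma 2, the right side is $\mathbb E\,\Psi(\sigma)$. It is thus enough to show that every point of $[b/x_1,b/x_0]$ minimizes $\Psi$. Write $y=b/s$ and
$$H(y)=\int_{x_0}^{x_1}\min\left(1,\frac{y^2}{x^2}\right)\frac{dx}{x^2}+\frac{y^2}{3x_1^3}+\frac2{3y}.$$
Computing the integral, we find
$$H(y)=\begin{cases}\dfrac{y^2}{3x_0^3}+\dfrac2{3y}&\text{if }y\le x_0,\\[2mm] \dfrac1{x_0}&\text{if }x_0\le y\le x_1,\\[2mm] \dfrac1{x_0}-\dfrac1{x_1}+\dfrac{y^2}{3x_1^3}+\dfrac2{3y}&\text{if }y\ge x_1.\end{cases}$$
By the inequality of arithmetic and geometric means, $H\ge1/x_0$ everywhere.

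In Case 1, the atom contributes $as^{-2}=y^2/(3x_1^3)$. So $\Psi(s)=H(y)$ for $s\ge1$, and we are done.

In Case 2, suppose first that $s\le b$. We have $g(sx)\ge\min(1,y^2/x^2)$ and $g(sb)+g(s)\ge1+s^{-2}$. Hence $\Psi(s)\ge H(y)+a\ge1/x_0+a$. By (3), equality holds for $y\in[x_0,x_1]$. If $s\ge b$, then $y\le1$ and
$$\Psi(s)=\left(b^2x_1^{-3}+x_0^{-3}\right)\frac{y^2}{3}+\frac2{3y}.$$
By (7) this is non-increasing in $y$ on $(0,1]$, so $\Psi(s)\ge\Psi(b)$. ∎

## 4 Arbitrary task graphs

We first build instances on which every schedule is essentially reduced to stretching time, so that Lemma 3 applies (Section 4.1). We then turn Lemma 2 into an algorithm (Section 4.2).

### 4.1 Inapproximability of Tri-Crit-Par and Tri-Crit-Map

**Theorem 1.** *Fix $f_{\max}\ge1$, rational or infinite. Unless P = NP, neither problem has an $(\alpha,\beta)^+$-approximation, even on instances that satisfy (1), in the following cases:*

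1. *$f_{\max}<\infty$, $\alpha<\rho$ and $\beta=1$;*
2. *$f_{\max}<\infty$, $1\le\alpha\le\rho$ and $\beta<\beta^*(\alpha)$;*
3. *$f_{\max}=\infty$, $\alpha<\rho_\infty$ and $\beta=1$.*

We start from the following graph problem, whose hardness is proved in the appendix. We call $0,\dots,m-1$ *colors*.

**Lemma 4.** *Fix an integer $m\ge2$ and $\delta\in(0,1)$. From a 3SAT formula, one can compute in polynomial time a set $\mathcal V=\Omega\times Z$, a reflexive and symmetric relation $\sim$ on $\mathcal V$, and an action of the permutations of the colors on $Z$, written $\pi(q,z)=(q,\pi z)$, with the following properties.*

*If the formula is satisfiable, there are a function $\varphi:\mathcal V\to[0,m-1]$ and disjoint sets $\mathcal V_0,\dots,\mathcal V_{m-1}$, each of size at least $(1-\delta)|\mathcal V|/m$, such that:*

- *(a) $|\varphi(v)-\varphi(v')|\le\delta$ whenever $v\sim v'$;*
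- *(b) $\varphi(\pi v)-\varphi(v)\ge\min_c(\pi(c)-c)$ for all $\pi$ and $v$;*
- *(c) $\varphi(\pi v)-\varphi(v)\ge\pi(c)-c-\delta$ for all $\pi$ and all $v\in\mathcal V_c$.*

*If the formula is not satisfiable, then:*

- *(d) for all $\mathcal A,\mathcal B\subseteq\mathcal V$ such that no element of $\mathcal A$ is related to an element of $\mathcal B$, we have $\Pr[(q,z)\in\mathcal A,\ (q,z')\in\mathcal B]\le\delta$, where $q,z,z'$ are independent and uniform.*

**Sketch of the reduction.** Each $v\in\mathcal V$ receives a long chain of tasks, which serves as a clock. Almost all the energy is spent by other tasks, each placed between a tick of one clock and a later tick of another.

If the formula is satisfiable, we delay clock $v$ by $\varphi(v)$. Almost every window then has $x$ close to $1$ or to $\xi$, where $g$ meets its envelope. Otherwise, almost all clocks with the same $q$ agree. Tasks that are placed between the same ticks then receive the same stretch.

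*Proof of Theorem 1.* Apply Lemma 3 with the ratio $\rho$, $\alpha$ or $\rho_\infty$, according to the case of the theorem. Let $\Gamma$ be the right side of (8), and let $I=\int\hat g\,d\nu$. In all three cases,
$$\alpha I<\Gamma-\gamma\beta.\tag{9}$$

**Parameters.** Fix a small $\varepsilon>0$. On $[1,\xi]$, the functions $x\mapsto g(sx)/g(s)$ are $2$-Lipschitz and take values in $[\xi^{-2},1]$, for all $s>0$. We can therefore approximate $\nu$ by the uniform measure on a list of rationals $y_1,\dots,y_R\in[1,\xi]$ so that
$$\frac1R\sum_r\hat g(y_r)\le I+\varepsilon,\qquad \frac1R\sum_rg(sy_r)+\gamma s\ge(1-\varepsilon)\Gamma\tag{10}$$
for every $s$ allowed in Lemma 3.

Choose a large integer $\ell$ such that all the numbers $\omega_r=\ell/y_r$ are integers. Let $L_r=\lceil\xi\omega_r\rceil$, so that $\omega_r\le\ell\le L_r$. Let $m$ be a common multiple of all the $\omega_r$ and all the $L_r-\omega_r$. Next choose a large integer $K$, and finally a small rational $\delta\le1/K$. These constants do not depend on the formula. We apply Lemma 4 with $m$ and $\delta$.

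For each $r$, we define a permutation $\pi_r$ by cutting the colors into consecutive blocks of size $L_r-\omega_r$. In each block, the first $\ell-\omega_r$ colors move up by $L_r-\ell$, and the other colors move down by $\ell-\omega_r$. The proportion of colors of the first kind is
$$\theta_r=\frac{\ell-\omega_r}{L_r-\omega_r},$$
which tends to $(y_r-1)/(\xi-1)$ as $\ell$ grows.

**The instance.** Let $f_c=f_{\max}$ if this speed is finite, and $f_c=1$ otherwise.

- For $v\in\mathcal V$ and $0\le t\le K+\ell+2$, there is a *clock task* $C(v,t)$ of weight $f_c$. It precedes $C(v',t+1)$ for every $v'\sim v$.
- For $v\in\mathcal V$, $1\le t\le K$ and $1\le r\le R$, there are $m/\omega_r$ *main tasks* of weight $\omega_r$. Each of them follows $C(v,t)$ and precedes $C(\pi_rv,t+\ell+1)$.
- The deadline is $D=(1+\delta)(K+\ell+2)+m$.

Each task has two processors for Tri-Crit-Par, and is mapped alone on a processor for Tri-Crit-Map. We take $f_{\min}=1/4$, $d=0$, and $\lambda_0$ small enough for (1). The main tasks have total weight $W=|\mathcal V|KRm$. The instance is always feasible, since we can start every $C(v,t)$ at time $t$.

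**Satisfiable formulas.** Run $C(v,t)$ at speed $f_c$ from time $(1+\delta)t+\varphi(v)$. This meets the deadline and, by (a), the precedence constraints between clock tasks. The main tasks of index $(v,t,r)$ have a window of length at least
$$\ell+\delta+\varphi(\pi_rv)-\varphi(v).$$
By (b), this length is always at least $\omega_r$. By (c), it is at least $L_r\ge\xi\omega_r$ for a proportion at least $(1-\delta)\theta_r$ of the elements $v$. Lemma 1 gives
$$\frac{E_{opt}}W\le\frac1R\sum_r\Bigl(1-(1-\delta)\theta_r\bigl(1-g(\xi)\bigr)\Bigr)+\frac{(K+\ell+3)f_c^3}{KRm}.$$
As $\ell$ grows and $\delta$ vanishes, the term of index $r$ tends to $\hat g(y_r)$. The last term tends to $0$, provided that $K\ge\ell$, because $m\ge\ell/\xi$. For suitable constants, therefore,
$$E_{opt}\le(I+2\varepsilon)W.\tag{11}$$

**Unsatisfiable formulas.** Consider a reliable schedule of energy $E$ and makespan at most $M=\beta D+\kappa w_{\max}$. Let $S_t(v)$ be the time at which $C(v,t)$ starts. Draw $v=(q,z)$ and $v'=(q,z')$ as in (d).

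For every time $\tau$, the precedence constraints ensure that no element of $\{S_t>\tau\}$ is related to an element of $\{S_{t+1}\le\tau\}$. Integrating (d) over $\tau\in[0,M]$ gives
$$\mathbb E\max\bigl(0,S_t(v)-S_{t+1}(v')\bigr)\le\delta M.$$
The pairs $(v',v)$ and $(\pi_rv,v')$ have the same distribution as $(v,v')$. Fix $t$ and $r$. By Markov's inequality, with probability at least $1-2\delta M$ we have both
$$S_t(v)\ge S_{t-1}(v')-1\quad\text{and}\quad S_{t+\ell+1}(\pi_rv)\le S_{t+\ell+2}(v')+1.$$
In that event, the main tasks of index $(v,t,r)$ have a window of length $\ell s_t(v')$, where
$$s_t(v')=\frac{S_{t+\ell+2}(v')-S_{t-1}(v')+2}{\ell}.$$
By Lemma 1, they consume at least $g(s_t(v')y_r)$ per unit of weight. The key point is that $s_t(v')$ does not depend on $r$.

We always have $s_t(v')\ge2/\ell$, so $g(s_t(v')y_r)\le\ell^2$. If $f_{\max}$ is finite, every clock task lasts at least one time unit, so $s_t(v')\ge1$. Thus (10) applies to $s_t(v')$ in all cases. Averaging over $t$, $r$, $v$ and $v'$, we get
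$$\frac EW\ge(1-\varepsilon)\Gamma-\gamma\,\mathbb E\left[\frac1K\sum_{t=1}^Ks_t(v')\right]-2\delta M\ell^2.$$
The sum telescopes, so that
$$\frac1K\sum_{t=1}^Ks_t(v')\le\frac{\ell+3}{\ell}\cdot\frac MK+\frac2\ell.$$
For fixed $\ell$, the ratio $M/K$ tends to $\beta$ as $K$ grows. Taking $\ell$ and then $K$ large enough makes this bound at most $\beta+\varepsilon$. We then take $\delta$ such that $2\delta M\ell^2\le\varepsilon$, and obtain
$$E\ge\bigl(\Gamma-\gamma\beta-(\Gamma+\gamma+1)\varepsilon\bigr)W.\tag{12}$$

**Conclusion.** By (9), for $\varepsilon$ small enough, the bound (12) exceeds $\alpha$ times the bound (11). The energy returned by an $(\alpha,\beta)^+$-approximation would therefore decide whether the formula is satisfiable. ∎

### 4.2 Approximation algorithm for Tri-Crit-Par and Tri-Crit-Map

**Sketch of the algorithm.** We solve the problem with $\hat g_i$ in place of $g_i$. We then stretch different parts of the time axis by different factors, distributed like $\sigma$. A cyclic shift of these factors lets every task see the whole distribution, while every path sees only its mean.

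**Theorem 2.** *For every fixed $\varepsilon>0$, both problems have:*

1. *a $(\rho+\varepsilon,1)$-approximation;*
2. *under (1), an $(\alpha+\varepsilon,\beta^*(\alpha))^+$-approximation for every $\alpha\in[1,\rho]$;*
3. *under (1), and if $f_{\max}=\infty$, a $(\rho_\infty+\varepsilon,1)^+$-approximation.*

*The additive term is at most $w_{\max}$ for Tri-Crit-Par and $9w_{\max}$ for Tri-Crit-Map.*

*Proof.* Minimize $\sum_iw_i\hat g_i(y_i)$ over all windows $[t_i,t_i+y_iw_i)\subseteq[0,D]$ that respect the precedence constraints, with $y_i\ge1/f_{\max}$. By Lemma 1, the minimum is at most $E_{opt}$. The constraints are linear and the objective is separable and convex. A piecewise linear approximation with geometrically spaced breakpoints thus gives, by linear programming, a feasible solution within any fixed factor $1+\varepsilon'$ of the minimum. Since $g_i\le\rho\hat g_i$, these windows prove the first item.

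For the other two items, take $\sigma$ from Case 1 and Case 2 respectively. Let $N$ be a large integer. For $0\le j<N$, let $\sigma_j$ be the quantile of order $j/N$ of $\sigma$, with $\sigma_0=b/x_1$. The mean of these values is at most $\mathbb E\sigma$. By monotonicity of $g_i$ for the terms $j\ge1$, and by (2) and $\sigma\le b\sigma_0$ for the term $j=0$,
$$\frac1N\sum_jg_i(\sigma_jx)\le\left(1+\frac{b^2}N\right)\mathbb E\,g_i(\sigma x).\tag{13}$$

Cut $[0,D)$ into $N$ equal slots, and assign to them a cyclic shift of $(\sigma_0,\dots,\sigma_{N-1})$. This defines a step function $s(t)$. If $y_i<\xi$, we multiply the length of the window of $T_i$ by $s(t_i)$. Otherwise, we multiply it by the average of $s$ over the window. We then start all the new windows as early as possible. In Case 1 no window shrinks, so $f_{\max}$ is respected. The algorithm returns the best of the $N$ shifts.

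**Energy.** Under a uniformly random shift, each $s(t)$ is uniform among the $\sigma_j$. The expected energy of $T_i$ is therefore at most $\frac{w_i}N\sum_jg_i(\sigma_jy_i)$. For $y_i\ge\xi$, this uses Jensen's inequality, which applies because $\sigma_0y_i\ge b$ and $g_i$ is convex on $[b,\infty)$. By (13) and Lemma 2, the best shift has energy at most $(1+b^2/N)(1+\varepsilon')\alpha E_{opt}$.

**Makespan.** The original windows along a path are disjoint. The function $s$ is non-decreasing except at one point at most. The new length of a window is thus at most the integral of $s$ over the original one, unless it contains that point and $y_i<\xi$. A path has at most one such window. By (3), its excess is at most
$$(b/x_0-b/x_1)\,\xi w_{\max}\le(b-1)\,\xi w_{\max}.$$
The makespan is therefore at most $D\,\mathbb E\sigma+(b-1)\xi w_{\max}$, as claimed.

Finally, we round the new lengths down to rationals, without going below $w_i/f_{\max}$. By (2), the loss in energy can be made arbitrarily small. ∎

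*Remark.* When $f_{\max}=\infty$, we can speed up the whole schedule to remove the additive term. Under (1), this gives a $(\rho_\infty+O(\varepsilon),1)$-approximation on instances with $w_{\max}\le\varepsilon D$. The instances of Theorem 1 are of this kind when $K$ is large.

## 5 Conclusion

Unless P = NP, the approximation scheme of Aupy and Benoit does not extend from chains to arbitrary task graphs, even with unlimited processors and no maximum speed. The choice between one fast execution and two slow ones is enough to create a constant gap. With a finite maximum speed, we have computed this gap exactly. For low minimum speeds, and up to an additive term in the makespan, we have also determined how it closes as the deadline is relaxed, and how much of it remains without a maximum speed.

We have not determined these last thresholds without the additive term or without condition (1). They are at least as large as those found here. Our lower bounds also apply to the general problem Tri-Crit, where the number of processors is part of the input, but our algorithms do not handle a shortage of processors.

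## Appendix: Proof of Lemma 4

The following ideas come from [7]: constraints placed on pairs of positions, a norm defined by compatible answers, resampling within small batches, and labels decoded from gradients. We add the colors and their symmetry, the function $\varphi$, and the two-set conclusion (d).

A Label Cover instance has disjoint sets of left and right variables, and a list of constraints. Each constraint joins a left variable to a right one. It requires that a given map $\Sigma\to\Sigma$ send the label of the first to the label of the second. We use the following theorem [1, 9]. *For every $\eta>0$, there are an alphabet $\Sigma$ and a polynomial time reduction from 3SAT to Label Cover such that all constraints can be satisfied if the formula is satisfiable, and at most a fraction $\eta$ can be satisfied otherwise.*

**Construction.** Let $N$ be a large twentieth power, depending only on $m$ and $\delta$. Set $h=N^{1/4}$ and $\eta=h^{-5}$.

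An element $q\in\Omega$ assigns a constraint to each pair $j<k$ of *positions* in $\{1,\dots,N\}$. Position $j$ receives the left variable of this constraint, and position $k$ receives the right one. Let $q_j$ be the list of the $N-1$ variables received by $j$. An *answer* is an element of $\Lambda=\Sigma^{N-1}$. A tuple of answers $(a_1,\dots,a_N)$ is *valid* for $q$ if, for every pair of positions, the two corresponding entries satisfy the constraint of that pair.

A *table* $z$ has a real entry $z_j(a,c)$ for each position $j$, answer $a$ and color $c$. We define the seminorm
$$\|z\|_q=\max_c\ \max_{(a_1,\dots,a_N)\text{ valid for }q}\ \Bigl|\sum_jz_j(a_j,c)\Bigr|.$$
Let $Z$ be the set of tables whose entries are midpoints of the $N$ equal subintervals of $[0,1]$. Permutations act by $(\pi z)_j(a,\pi(c))=z_j(a,c)$.

Call $q$ and $q'$ *close* if $q_j=q'_j$ for all but at most two positions. On $\mathcal V=\Omega\times Z$, join $(q,z)$ to $(q,z')$ by an edge of length $\|z-z'\|_q$. When $q$ and $q'$ are close, also join $(q,z)$ to $(q',z)$ by an edge of length $2$. Let $\operatorname{dist}$ be the shortest path distance, and set $v\sim v'$ if $\operatorname{dist}(v,v')\le N^{2/5}$. Since $N$ and $|Z|$ are constants, the construction takes polynomial time.

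**Satisfiable formulas.** Fix a labeling that satisfies all constraints, and let $a(q_j)$ be the answer that it induces on $q_j$. Define
$$y_c(q,z)=\sum_jz_j(a(q_j),c),\qquad p_c=\frac{\exp(N^{-9/20}y_c)}{\sum_{c'}\exp(N^{-9/20}y_{c'})},\qquad\varphi=\sum_cc\,p_c.$$
Each $y_c$ is $1$-Lipschitz along both kinds of edges, hence for $\operatorname{dist}$. If $v\sim v'$, then $p_c(v)$ and $p_c(v')$ differ by a factor of at most $\exp(2N^{-1/20})$. This gives (a) for large $N$.

Since $p_{\pi(c)}(\pi v)=p_c(v)$, we have
$$\varphi(\pi v)-\varphi(v)=\sum_cp_c(v)\,(\pi(c)-c).$$
This gives (b). It also gives (c) for the disjoint sets $\mathcal V_c=\{p_c\ge1-\delta/(2m)\}$, which have equal sizes by symmetry.

For uniform $v$, the $y_c$ are independent. Each is a sum of $N$ independent variables in $[0,1]$ of variance at least $1/16$. By the Berry–Esseen theorem, with probability tending to $1$, any two of them differ by at least $N^{19/40}$. The largest $p_c$ is then at least $1-m\exp(-N^{1/40})$. For large $N$, the sets $\mathcal V_c$ thus cover a proportion at least $1-\delta$ of $\mathcal V$.

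**Unsatisfiable formulas.** Let $\mathcal A$ and $\mathcal B$ be nonempty sets as in (d). The function $F=\min(N^{2/5},\operatorname{dist}(\cdot,\mathcal A))$ equals $0$ on $\mathcal A$ and $N^{2/5}$ on $\mathcal B$. We extend it to all real tables by
$$f(q,z)=\min_{z'\in Z}\bigl(F(q,z')+\|z-z'\|_q\bigr).$$
The function $f(q,\cdot)$ is $1$-Lipschitz for $\|\cdot\|_q$ and agrees with $F$ on $Z$.

From now on, $q$ is uniform and the entries of $z$ are independent and uniform on $[0,1]$. Rounding $z$ to $Z$ changes $f$ by at most $1/2$. In particular,
$$|f(q,z)-f(q',z)|\le3\quad\text{if $q$ and $q'$ are close.}\tag{14}$$
Let $V=\mathbb E_q\operatorname{Var}_zf$. We prove below that $V\le9N^{3/4}$. By rounding, the two random elements $v,v'$ of (d) satisfy $\mathbb E(F(v)-F(v'))^2\le4V+2$. The probability in (d) is then at most $(36N^{3/4}+2)/N^{4/5}$, which is below $\delta$ for large $N$.

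For a random vector $X$, we write $\|X\|^2$ for its expected squared Euclidean norm.

*Step 1: expressing the variance with the gradient.* List the entries of $z$ as $\zeta_1,\zeta_2,\dots$ For a bounded function $\psi(q,z)$, let
$$\Delta_i\psi=\mathbb E[\psi\mid q,\zeta_1,\dots,\zeta_i]-\mathbb E[\psi\mid q,\zeta_1,\dots,\zeta_{i-1}],\qquad(\mathcal R\psi)_i=-\int_0^{\zeta_i}\Delta_i\psi,$$
where the integral is taken in the $i$-th variable. By the Cauchy–Schwarz inequality,
$$\|\mathcal R\psi\|^2\le\sum_i\mathbb E(\Delta_i\psi)^2=\mathbb E_q\operatorname{Var}_z\psi.\tag{15}$$
The function $(\mathcal Rf)_i$ vanishes at $\zeta_i=0$ and at $\zeta_i=1$. Integration by parts gives
$$\mathbb E[\partial_if\,(\mathcal Rf)_i]=\mathbb E[f\,\Delta_if]=\mathbb E(\Delta_if)^2.$$
Let $X=\nabla_zf$, which exists almost everywhere, and let $U=\mathcal Rf$. Grouping their coordinates by position, we obtain
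$$V=\sum_j\mathbb E\langle X_j,U_j\rangle,\qquad\sum_j\|U_j\|^2\le V.\tag{16}$$
The Lipschitz property gives $\langle X,Y\rangle\le\|Y\|_q$ for every table $Y$. In particular, each $X_j$ has $\ell_1$ norm at most $1$.

*Step 2: hiding the constraints of a batch.* We use the following conditional expectations, which act on $q$ only.

- $P_{kl}$ averages over the constraint of the pair $\{k,l\}$.
- $Q_{jk}$ averages over the constraint of $\{j,k\}$, given the variable that $j$ receives from it.
- $P_k=\prod_{j\ne k}Q_{jk}$.

Both $P_k$ and $P_{kl}$ average over elements close to $q$, and they commute with $\mathcal R$. If $P$ is one of them, then (14) and (15), applied to $f-Pf$, give
$$\sum_j\|(1-P)U_j\|^2\le9.\tag{17}$$

For a set $J$ of $h$ positions and for $j\in J$, let
$$\Pi_{J,j}=\prod_{k\in J\setminus\{j\}}Q_{jk}\prod_{\{k,l\}\subseteq J\setminus\{j\}}P_{kl}.$$
Of the constraints inside $J$, this operator retains only the variables received by $j$. Its factors act on distinct independent constraints, so they are commuting orthogonal projections. Moreover, the range of $P_k$ is contained in that of $Q_{jk}$. Hence
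$$\|(1-\Pi_{J,j})U_j\|^2\le\sum_{k\in J\setminus\{j\}}\|(1-P_k)U_j\|^2+\sum_{\{k,l\}\subseteq J\setminus\{j\}}\|(1-P_{kl})U_j\|^2.$$
Let $J$ be uniform among the sets that contain $j$. It contains any other given position with probability at most $h/N$, and any two of them with probability at most $(h/N)^2$. By (17),
$$\sum_j\mathbb E_{J\ni j}\|(1-\Pi_{J,j})U_j\|^2\le9h+\tfrac92h^2\le9h^2.\tag{18}$$

*Step 3: decoding labels.* Fix $J$. Let $Y_j=\Pi_{J,j}X_j$ for $j\in J$, and $Y_j=0$ otherwise. Then
$$\sum_{j\in J}\|Y_j\|^2=\mathbb E\langle X,Y\rangle\le\mathbb E\|Y\|_q.$$
Each $Y_j$ has $\ell_1$ norm at most $1$. So the set $\Lambda_j$ of answers $a$ such that $|Y_j(a,c)|>1/h$ for some $c$ has at most $h$ elements. Say that a pair $\{j,k\}\subseteq J$ *agrees* if some answers in $\Lambda_j$ and $\Lambda_k$ satisfy its constraint.

Condition on $z$ and on the constraints of all other pairs. Then $\Lambda_j$ depends only on the variable that $j$ receives from $\{j,k\}$, and likewise for $\Lambda_k$. We label each Label Cover variable with the relevant entry of a random answer from its set, or arbitrarily if the set is empty. A constraint for which the pair agrees is satisfied with probability at least $h^{-2}$. The pair therefore agrees with probability at most $h^2\eta$.

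If no pair agrees, a valid tuple has $a_j\in\Lambda_j$ for at most one $j\in J$, and so $\|Y\|_q\le1+h\cdot\frac1h=2$. We always have $\|Y\|_q\le h$. Thus $\mathbb E\|Y\|_q\le2+h^5\eta=3$. Averaging over $J$, we obtain
$$\sum_j\mathbb E_{J\ni j}\|\Pi_{J,j}X_j\|^2\le\frac{3N}h.\tag{19}$$

*Step 4: bounding the variance.* In (16), we write
$$\mathbb E\langle X_j,U_j\rangle=\mathbb E\langle\Pi_{J,j}X_j,U_j\rangle+\mathbb E\langle X_j,(1-\Pi_{J,j})U_j\rangle,$$
and we average over $J\ni j$. The Cauchy–Schwarz inequality, with (18), (19) and $\|X_j\|\le1$, gives
$$V\le\sqrt{3NV/h}+3h\sqrt N\le\frac V2+\frac{3N}{2h}+3h\sqrt N.$$
Since $h=N^{1/4}$, we conclude that $V\le9N^{3/4}$. This proves (d). ∎
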